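\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}
\allowdisplaybreaks

\title{\bf Stochastic Gradient Descent on Block Storage:\\
The Optimal Trade-off among Updates, Reads and Buffer Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $m$ training tuples are stored in $N$ blocks of size $b$, stochastic gradient
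descent (SGD) must work from the $n$ blocks that fit in its buffer. For strongly convex
objectives with Lipschitz Hessians, Xu et al.\ showed that their CorgiPile strategy has
error $O((1-\alpha)h_D\sigma^2/T)$ after $T$ updates, plus higher-order terms. Here
$\alpha=(n-1)/(N-1)$, $\sigma^2$ is the gradient variance, and $h_D$ measures how
clustered the blocks are. Later work reduced $h_D$ by rewriting the data, but kept the
rate $1/T$.

We determine the best rate that any strategy can achieve. With $T$ updates and $R$ block
reads, the minimax error of the last iterate is
\[
\Theta\Big(\frac{\sigma^2}{T^2}+\frac{(1-\alpha)^6\,h_D\sigma^2N^2}{b\,R^4}\Big),
\]
provided that $T\ge bR/(1-\alpha)^2$ and that the reads allow polylogarithmically many
passes. With the read budget of CorgiPile and at most half of the data in memory, the
minimax error is $\Theta(\sigma^2/T^2+h_D\sigma^2bm^2/T^4)$. It is attained with a
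one-block buffer, and for $b\le N$ it improves even on a full reshuffle before every pass.
The upper bound is dimension-free and has no logarithmic factors. The lower bound holds for
all access orders and all step sizes up to $1/L$, even those chosen with knowledge of the
losses. We also sharpen the bound for CorgiPile itself.
\end{abstract}

\section{Introduction}

Disks and object stores deliver data in blocks, and tuples in the same block often resemble
one another. SGD over such storage therefore sees long runs of correlated gradients, unless
the dataset is first shuffled at considerable cost. This paper studies how much accuracy
must be lost by not shuffling.

\paragraph*{\underline{The CorgiPile Guarantee}}
CorgiPile, due to Xu et al.~\cite{xu}, loads $n$ random blocks, shuffles their tuples in
memory, runs SGD over them, and repeats. The main theorem of \cite{xu} states that, for a
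strongly convex objective $F$, a weighted average $\bar x$ of the iterates satisfies
\begin{equation}\label{eq:xu}
\E[F(\bar x)-F(x^*)]\lesssim\frac{(1-\alpha)h_D\sigma^2}{T}
+\frac{\alpha^2+(1-\alpha)^2(b-1)^2}{T^2}+\frac{(nb)^3}{T^3}.
\end{equation}

\paragraph*{\underline{Existing Results and the Remaining Gap}}
Two parts of \eqref{eq:xu} have since been improved. Livne et al.~\cite{livne} add an
offline pass that replaces $h_D$ by at most $1+h_D/n$. When the buffer holds all the data,
Li~\cite{li} obtains the sharp rate $\widetilde O(1/T^2+m^2/T^3)$. For smaller buffers the
guarantees of \cite{xu,livne} remain of order $1/T$. They leave open whether this is a
limit of the analysis, of the strategy, or of block storage.

\paragraph*{\underline{Our Contributions}}
We address the following question.
\begin{quote}\em
Given a number of updates, a number of block reads and a buffer size, how small can the
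error of SGD be made, and by which access order?
\end{quote}

{\bf C1. Sharper Rates for CorgiPile.}
For the sampling scheme behind \eqref{eq:xu}, we remove the term
$(1-\alpha)^2(b-1)^2/T^2$ and a factor $nb$ from the last term. For the variant implemented
in \cite{xu}, we also remove the $1/T$ term (Theorem~\ref{thm:corgi}).

{\bf C2. A Faster Block Order.}
We give a data-independent order under which clustering first affects the error bound at
order $T^{-4}$ (Theorem~\ref{thm:abs}). It uses plain SGD updates, never rewrites the
data, and reads no more blocks than CorgiPile.

{\bf C3. A Matching Lower Bound on Reads.}
No access order and no step-size schedule can make the error decay faster than the fourth
power of the number of reads (Theorem~\ref{thm:lower}). Together with C2, this gives the
minimax rate in $T,R,n,N,b$ and $h_D$ (Corollary~\ref{cor:minimax}).

\paragraph*{\underline{Overview}}
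Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:existing} analyzes existing
strategies, and Section~\ref{sec:abs} presents the new one and its optimality.
Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and limitations.
All proofs follow the references.

\section{Preliminaries}\label{sec:prelim}

\subsection{SGD on Block Storage}

We minimize $F=\frac1m\sum_{i=1}^mf_i$ over a Euclidean space. The indices are partitioned
into $N\ge2$ blocks $B_1,\dots,B_N$ of size $b$.

An \emph{$(n,T,R)$-strategy} has a buffer of $n$ blocks, which it may fill once for free.
It then makes at most $R$ block reads and at most $T$ updates
$x\leftarrow x-\eta\nabla f_i(x)$, and returns its last iterate. Each update must use a
tuple from a buffered block and a step size $\eta\in[0,1/L]$. The choices may be random or
adaptive, and may depend on all the losses. CorgiPile uses $R\le T/b$.

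\medskip\noindent\textbf{Notations and Definitions.}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_{L^k}=(\E\|X\|^k)^{1/k}$.
\item $x^*$ minimizes $F$, and the starting point satisfies $\|x_0-x^*\|\le D$.
\item $g_i=\nabla f_i(x^*)$, $H_i=\nabla^2f_i(x^*)$, and $g(B)=\sum_{i\in B}g_i$.
\item $\alpha=(n-1)/(N-1)$.
\item $c$ and $C$ denote positive absolute constants. The symbols $\lesssim$ and $\asymp$
hide factors that depend only on the constants $\mu,L,L_H,G$ below.
\end{itemize}

\begin{assumption}\label{as}
For some $0<\sigma\le G$ and $1\le h_D\le b$:
\begin{enumerate}
\item $F$ is $\mu$-strongly convex.
\item Each $f_i$ has an $L$-Lipschitz gradient and an $L_H$-Lipschitz Hessian.
\item $\max_i\|g_i\|\le G$ and $\frac1m\sum_i\|g_i\|^2\le\sigma^2$.
\item $\frac1N\sum_l\|g(B_l)/b\|^2\le h_D\sigma^2/b$, or equivalently
$\sum_l\|g(B_l)\|^2\le h_Dm\sigma^2$.
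\end{enumerate}
\end{assumption}

These are the conditions of \cite{xu}, except that we need the gradient and variance bounds
only at $x^*$. The individual losses need not be convex. Well-mixed blocks have
$h_D\approx1$, and fully clustered blocks have $h_D=b$.

\subsection{Rounds and Step Sizes}

Each algorithm we analyze runs $S$ \emph{rounds} of $M$ updates, so that $T=SM$. Round
$s=0,\dots,S-1$ takes $x_s$ to $x_{s+1}$. Put $\Lambda=L^2+L_HG$ and
$\kappa=\Lambda/\mu^2$. For an integer $p$ specified in each theorem, round $s$ uses the
step size
\begin{equation}\label{eq:step}
\eta_s=\frac{2p}{\mu Ma_s},\qquad a_s=48p\kappa+\max\{0,\,s-\lceil S/2\rceil\}.
\end{equation}
This is a schedule of the type used in \cite{xu}, preceded by a constant phase as in
\cite{stich}. The starting point will enter our bounds only through
\[
\varepsilon_S:=D^2\exp\big(-S/(48\kappa)\big).
\]

\section{Existing Data Shuffling Strategies}\label{sec:existing}

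\subsection{``Epoch Shuffle''}

This strategy, also called random reshuffling, permutes all $m$ tuples before each pass.

\medskip\noindent\textbf{Convergence.}
Its error is $\widetilde O(1/T^2+m^2/T^3)$~\cite{li}. For constant step sizes, both terms
are necessary~\cite{safran}.

\medskip\noindent\textbf{Performance.}
Every pass needs random access to tuples or a rewrite of the dataset.

\subsection{``CorgiPile''}

Two versions appear in \cite{xu}. In the \emph{sampled} version, to which \eqref{eq:xu}
refers, a round draws $n$ blocks without replacement and processes their $M=nb$ tuples in
random order. In the \emph{sweeping} version, which is the one implemented there, a round
permutes all blocks and sends them through the buffer $n$ at a time, shuffling each load.
In that case $M=m$.

\medskip\noindent\textbf{Convergence.}
Both versions admit better bounds than \eqref{eq:xu} suggests.

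\begin{theorem}\label{thm:corgi}
Under Assumption~\ref{as}, with step sizes \eqref{eq:step} and $p=3$, for every $S\ge1$,
\begin{align*}
\text{sampled:}\qquad&\E[F(x_S)-F(x^*)]\lesssim\frac{(1-\alpha)h_D\sigma^2}{T}
+\frac{\sigma^2}{T^2}+\frac{\sigma^2(nb)^2}{T^3}+\varepsilon_S,\\
\text{sweeping:}\qquad&\E[F(x_S)-F(x^*)]\lesssim\frac{\sigma^2}{T^2}
+\frac{h_D\sigma^2m^2}{T^3}+\varepsilon_S.
\end{align*}
\end{theorem}

The terms containing $h_D$ cannot be reduced by further analysis.

\begin{proposition}\label{prop:tight}
In the setting of Theorem~\ref{thm:corgi}, let $S\ge300\kappa$. There is an instance with
$x_0=x^*$ on which the sampled version has expected error at least
$c(1-\alpha)h_D\sigma^2/(\mu T)$. If $n$ is a proper divisor of $N$, the sweeping version
has expected error at least $c\,h_D\sigma^2m^2/(\mu T^3)$ on the same instance.
\end{proposition}

\noindent\textbf{Performance.}
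Both versions read one block per $b$ updates and write nothing.

\subsection{Analysis and Summary}

Table~\ref{tab} compares these rates with those of the next section. Sampled CorgiPile uses
some blocks more often than others, which causes its $1/T$ term. Sweeping equalizes the
counts. However, a block read late in a pass still has more influence on the output than a
block read early, which causes the $1/T^3$ term. A better order must equalize this
influence as well.

\begin{table}[ht]\centering\small
\caption{Error after $T$ updates, for $n\le N/2$, omitting $\sigma$ and $\varepsilon_S$.
All rows but the first use at most $T/b$ reads during training.}\label{tab}
\begin{tabular}{l|l|l}\hline
\bf Strategy&\bf Error&\bf Reorganization of data\\\hline
Epoch Shuffle \cite{li}&$\widetilde O(1/T^2+m^2/T^3)$&every pass\\
Sampled CorgiPile \cite{xu}&$O(h_D/T+b^2/T^2+(nb)^3/T^3)$&none\\
Corgi$^2$ \cite{livne}&$O((1+h_D/n)/T+b^2/T^2+(nb)^3/T^3)$&one offline pass\\\hline
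Sampled CorgiPile (Theorem~\ref{thm:corgi})&$O(h_D/T+(nb)^2/T^3)$&none\\
Sweeping CorgiPile (Theorem~\ref{thm:corgi})&$O(1/T^2+h_Dm^2/T^3)$&none\\
Antithetic Block Shuffle (Theorem~\ref{thm:abs})&$O(1/T^2+h_Dbm^2/T^4)$&none\\
Every strategy (Theorem~\ref{thm:lower})&$\Omega(1/T^2+h_Dbm^2/T^4)$&none\\\hline
\end{tabular}
\end{table}

\section{Antithetic Block Shuffle}\label{sec:abs}

The new strategy rests on one rule.
\begin{quote}\em
Let each block independently draw the times at which it will be read. Make each time uniform
within its pass, and make the times jointly an exact quadrature rule.
\end{quote}

\subsection{The Algorithm}

Let $\Sph$ be the unit sphere in $\R^3$. We call $\xi_1,\dots,\xi_q\in\Sph$ a
\emph{design of order $r$} if, for all $u\in\Sph$ and all polynomials $\phi$ of degree at
most $r$,
\begin{equation}\label{eq:design}
\sum_{j=1}^q\Big[\phi\big(2j-1-\langle u,\xi_j\rangle\big)
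+\phi\big(2j-1+\langle u,\xi_j\rangle\big)\Big]=\int_0^{2q}\phi(t)\,dt.
\end{equation}
A round will consist of $J=2q$ passes.

\begin{example}\label{ex}
For a cubic $\phi$, the two sides of \eqref{eq:design} differ by
$\sum_j(\langle u,\xi_j\rangle^2-\frac13)\phi''(2j-1)$. Hence any single vector has order
$1$, the standard basis $(e_1,e_2,e_3)$ has order $2$, and $(e_1,e_2,e_3,e_3,e_2,e_1)$ has
order $3$. These designs have $J=2$, $6$ and $12$.
\end{example}

\begin{lemma}\label{lem:design}
For every $r\ge1$ there is a design of order $r$ with $q=256(r+1)^{12}$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Antithetic Block Shuffle}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} buffer size $1\le n<N$, design $\xi_1,\dots,\xi_q$, number of rounds
$S$, starting point $x_0$.
\STATE Pin a uniformly random set of $n-1$ blocks in the buffer. Call each pinned tuple a
\emph{unit}, and each unpinned block a \emph{unit}.
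\FOR{$s=0,\dots,S-1$}
\STATE For each unit $l$, independently draw a uniform $u_l\in\Sph$ and a uniform order
$\pi_l$ of its tuples.
\FOR{$j=1,\dots,q$}
\STATE Run SGD with step size $\eta_s$ over the units in decreasing order of
$|\langle u_l,\xi_j\rangle|$, using $\pi_l$ inside unit $l$.
\STATE Run SGD with step size $\eta_s$ over the same $m$ tuples in reverse order.
\ENDFOR
\ENDFOR
\STATE {\bf Return} the last iterate $x_S$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Intuition.}
Measure time in passes. Algorithm~\ref{alg} visits unit $l$ at the times
$2j-1\pm\langle u_l,\xi_j\rangle$. Near the optimum, the effect of a visit decays smoothly
with time. By \eqref{eq:design}, the total effect of a round is therefore almost the same
linear function of each unit's gradient, and these gradients sum to zero. The sphere is
used because $\langle u,\xi\rangle$ is uniform on $[-1,1]$ when $u$ is uniform on $\Sph$
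(Archimedes' theorem).

\medskip\noindent\textbf{Performance.}
The unpinned blocks stream through the one free buffer slot, so a pass costs at most
$N-n+1$ reads. The order does not depend on the losses, and no gradient is stored.

\subsection{Convergence Analysis}

\paragraph*{\underline{Upper bound}}
Write $\bar h=1+(1-\alpha)h_D$ and $\bar b=1+(1-\alpha)b$.

\begin{theorem}\label{thm:abs}
Under Assumption~\ref{as}, run Algorithm~\ref{alg} with a design of order $r\ge1$ and step
sizes \eqref{eq:step}, where $M=Jm$ and $S\ge1$.
\begin{enumerate}
\item If $24^{2r-1}\ge J^4N^2$ and $p=4$, then
\begin{equation}\label{eq:main}
\E[F(x_S)-F(x^*)]\lesssim\frac{\sigma^2}{T^2}
+\frac{\bar h\,\bar b\,\sigma^2m^2}{T^4}+\varepsilon_S.
\end{equation}
By Lemma~\ref{lem:design}, the condition can be met with $r=O(\log N)$ and
$J=O(\log^{12}N)$.
\item For any design and $p=2r+3$, the bound \eqref{eq:main} holds with the additional term
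$\bar h\sigma^2J^{2r+3}m^{2r+2}/T^{2r+3}$, and with a constant that also depends on $r$.
\end{enumerate}
\end{theorem}

For instance, the twelve-pass design of Example~\ref{ex} has an additional term of order
$\bar h\sigma^2m^8/T^9$.

\paragraph*{\underline{Lower bound}}
A single quadratic instance is hard for every strategy.

\begin{theorem}\label{thm:lower}
Let $L\ge10\mu$. There are convex quadratic losses in dimension at most $N+4$ that satisfy
Assumption~\ref{as} with $G=\sigma$ and $L_H=0$, and a starting point with
$\|x_0-x^*\|\le\sigma/\mu$, such that the following holds. For all $1\le n<N$, $T\ge1$ and
$R\ge N-n$, every possible output $x$ of every $(n,T,R)$-strategy satisfies
\[
F(x)-F(x^*)\ge\frac c\mu\Big(\frac{\sigma^2}{T^2}
+\frac{(1-\alpha)^6h_D\sigma^2N^2}{bR^4}\Big).
\]
\end{theorem}

\noindent\textbf{Tightness.}
The two theorems match once spare updates are spent on reusing buffered tuples.

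\begin{corollary}\label{cor:minimax}
Let $L\ge10\mu$, $D\ge\sigma/\mu$ and $1\le n<N$. Suppose that
\[
R\ge C\kappa(N-n)\log^{12}(N)\log(2T\mu D/\sigma)
\qquad\text{and}\qquad T\ge bR/(1-\alpha)^2 .
\]
If $n\le N/2$, the second condition may be replaced by $T\ge bR$. Then, over
$(n,T,R)$-strategies and instances satisfying Assumption~\ref{as},
\[
\inf_{\rm strategies}\ \sup_{\rm instances}\ \E[F(x)-F(x^*)]\asymp
\frac{\sigma^2}{T^2}+\frac{(1-\alpha)^6h_D\sigma^2N^2}{bR^4}.
\]
\end{corollary}

\noindent\textbf{Comparison to CorgiPile.}
Take $R=T/b$ and $n\le N/2$, and let $K=T/m$ be the number of passes. The term due to
clustering is now $h_D\sigma^2bm^2/T^4$. It is smaller than the leading term of
\eqref{eq:xu} by a factor of order $NK^3$. It is smaller than the corresponding term for
sweeping CorgiPile by a factor $NK$.

\medskip\noindent\textbf{Comparison to Epoch Shuffle.}
The same term is smaller than the term $\sigma^2m^2/T^3$ of Epoch Shuffle by a factor
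$T/(h_Db)$. When $b\le N$ this factor is at least $K$, even for fully clustered data.

\section{Related Work}\label{sec:related}

\paragraph*{Random reshuffling}
The proof of \eqref{eq:xu} builds on HaoChen and Sra~\cite{haochen}. Their rate was
sharpened for quadratics in \cite{rajput20,ahn} and for Lipschitz Hessians in \cite{li}.
The case $\alpha=1$ of Theorem~\ref{thm:corgi} is, up to logarithms, a result of \cite{li}.
Comparing SGD with a sequence started at $x^*$, as we do, follows Mishchenko et
al.~\cite{mishchenko}. See \cite{survey} for a recent survey.

\paragraph*{Designed orders}
Following a pass by its reversal is the FlipFlop scheme of Rajput et al.~\cite{flipflop}.
With full shuffles, they obtain $\widetilde O(1/T^2+m^4/T^5)$ on quadratics. Our design of
order one is a block version of their scheme. Reversal has also been combined with
extragradient steps~\cite{chae} and with momentum~\cite{shaw}. Nguyen et al.~\cite{nguyen}
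study block reshuffling and reversal separately, obtaining variance constants and one-pass
expansions. GraB~\cite{grab} chooses orders from observed gradients and needs random access
to tuples. Reusing loaded data is known as data echoing~\cite{echo}.

\paragraph*{Lower bounds}
Cha et al.~\cite{cha} prove an $\Omega(1/T^2)$ bound for arbitrary permutations with a
constant step size. Our main addition in Theorem~\ref{thm:lower} is the term that depends
on reads and buffer size. Its exponent $4$ parallels the second-order barrier for splitting
methods with positive steps~\cite{sheng,suzuki}. Eichner et al.~\cite{eichner} prove lower
bounds for a prescribed block-cyclic sampling order.

\paragraph*{Random quadrature}
Unbiased rules that are exact on polynomials go back to antithetic variates~\cite{hm} and
to Haber~\cite{haber}. Kuperberg~\cite{kuperberg} uses Archimedes' theorem to transfer
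cubature rules. Like the usual existence proofs for spherical designs~\cite{sz,brv}, our
proof of Lemma~\ref{lem:design} corrects an approximate solution to an exact one.

\section{Conclusion}\label{sec:conclusion}

The $1/T$ term in the CorgiPile bound comes from how the blocks are sampled. The cost that
block storage itself imposes on SGD decays as $R^{-4}$, and a data-independent order
attains it.

Our bounds do not match in their dependence on $\mu,L,L_H,G$, and they do not determine the
minimax rate outside the range of Corollary~\ref{cor:minimax}. The lower bound concerns the
last iterate of plain SGD with whole blocks in the buffer. It does not cover averaging,
momentum or variance reduction. The designs of Lemma~\ref{lem:design} are too long for
practical use. Those of Example~\ref{ex} are short, but we have not tested them
experimentally.

\clearpage
\appendix
\centerline{\LARGE\bf Proofs of the Theorems}

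\section{Preliminaries}

We translate coordinates so that $x^*=0$. Note that $\sum_ig_i=0$. Since
$\frac\mu2\|x\|^2\le F(x)-F(0)\le\frac L2\|x\|^2$, it suffices to bound squared distances.
The variance of a random vector $X$ means $\E\|X-\E X\|^2$.

\begin{fact}\label{fact}
Let $v_1,\dots,v_k$ be vectors with mean $\bar v$, and let $\omega_1,\dots,\omega_k$ be
reals with mean $\bar\omega$, where $k\ge2$. For a uniform permutation $\pi$, the sum
$\sum_j\omega_jv_{\pi(j)}$ has mean $k\bar\omega\bar v$ and variance
$\frac1{k-1}\sum_j(\omega_j-\bar\omega)^2\sum_i\|v_i-\bar v\|^2$. In particular, the sum of
the first $j$ shuffled vectors has mean $j\bar v$ and variance
$\frac{j(k-j)}{k(k-1)}\sum_i\|v_i-\bar v\|^2\le\sum_i\|v_i\|^2$.
\end{fact}

\begin{lemma}[A short run]\label{lem:run}
Let $y_k=y_{k-1}-\eta\nabla f_{i_k}(y_{k-1})$ for $k=1,\dots,M$, with
$\tau=\eta M\le1/(2L)$. Put
\[
P_k=\sum_{j\le k}g_{i_j},\qquad \bar P^2=\frac1M\sum_{k=0}^{M-1}\|P_k\|^2,\qquad
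Z=\sum_{k=1}^MH_{i_k}P_{k-1},\qquad \varrho=\|y_0\|+\eta\bar P,
\]
and $e_k=y_k-y_0+\eta P_k$. Then $\|e_k\|\le2\tau L\varrho$, the map $y_0\mapsto e_k$ is
$2\tau L$-Lipschitz, and
\[
e_M=-\eta\sum_kH_{i_k}y_0+\eta^2Z+\epsilon,\qquad
\|\epsilon\|\le2\tau^2L^2\varrho+2\tau L_H\varrho^2.
\]
\end{lemma}

\begin{proof}
Let $Y^2=\frac1M\sum_{k<M}\|y_k\|^2$. We have
$e_k=-\eta\sum_{j\le k}(\nabla f_{i_j}(y_{j-1})-g_{i_j})$, so $\|e_k\|\le\tau LY$. Hence
$Y\le\varrho+\tau LY$, and $Y\le2\varrho$. By induction, the Lipschitz constant of
$y_0\mapsto y_k-y_0$ is at most $(1+\eta L)^k-1\le2\tau L$. Finally,
$\|\nabla f_i(y)-g_i-H_iy\|\le\frac{L_H}2\|y\|^2$. Substituting
$y_{k-1}=y_0-\eta P_{k-1}+e_{k-1}$ in the linear term gives
$\|\epsilon\|\le\tau L\max_k\|e_k\|+\frac12\tau L_HY^2$.
\end{proof}

\begin{lemma}[From one round to many]\label{lem:rounds}
Suppose that the index sequences of the rounds are i.i.d.\ and satisfy
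$\E\sum_{k=1}^Mf_{i_k}=MF$. Let $y_M$ be the result of one round started at $0$ with step
size $\eta$, and let $\tau=\eta M$. Suppose that $\calE$ is a polynomial of degree at most
$p$, with nonnegative coefficients, such that
\[
\frac{\|\E y_M\|^2}{(\mu\tau)^2}+\frac{\E\|y_M\|^2}{\mu\tau}\le\calE(\eta)
\qquad\text{whenever }0<\tau\le\frac{\mu}{24\Lambda}.
\]
Then the step sizes \eqref{eq:step} give
$\E\|x_S\|^2\le\varepsilon_S+4\calE\big(4p/(\mu T)\big)$.
\end{lemma}

\begin{proof}
The condition on $\tau$ implies $\mu\tau\le\tau L\le1/24$. Run the same round from $0$ and
from a fixed point $x$, obtaining iterates $y_k$ and $y_k+x+w_k$. Lemma~\ref{lem:run} gives
$\|y_k\|\le2\tau G$ and $\|w_k\|\le2\tau L\|x\|$. Moreover,
\[
\nabla f_i(y+x)-\nabla f_i(y)-(\nabla f_i(x)-g_i)
=\int_0^1\big(\nabla^2f_i(y+tx)-\nabla^2f_i(tx)\big)x\,dt
\]
has norm at most $L_H\|y\|\|x\|$. Thus $\nabla f_i(y_k+x+w_k)-\nabla f_i(y_k)$ is within
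$2\tau\Lambda\|x\|$ of $\nabla f_i(x)-g_i$. Summing over the round gives
$\|\E w_M+\tau\nabla F(x)\|\le2\tau^2\Lambda\|x\|$. By strong convexity and Young's
inequality,
\begin{align*}
\E\|x+w_M+y_M\|^2&\le\|x\|^2+2\langle x,\E w_M\rangle+2\langle x,\E y_M\rangle
+2\E\|w_M\|^2+2\E\|y_M\|^2\\
&\le\big(1-\tfrac32\mu\tau+12\tau^2\Lambda\big)\|x\|^2
+\tfrac2{\mu\tau}\|\E y_M\|^2+2\E\|y_M\|^2\\
&\le(1-\mu\tau)\|x\|^2+2\mu\tau\calE(\eta).
\end{align*}
Under \eqref{eq:step}, $\mu\tau_s=2p/a_s\le1/(24\kappa)$, so this applies to every round.
Also
\[
\calE(\eta_{s+1})\ge\Big(\frac{a_s}{a_s+1}\Big)^p\calE(\eta_s)
\ge(1-\mu\tau_s/2)\,\calE(\eta_s).
\]
Induction now gives $\E\|x_s\|^2\le D^2\prod_{j<s}(1-\mu\tau_j)+4\calE(\eta_s)$. To
conclude, note that $\mu\tau_j=1/(24\kappa)$ in the first $\lceil S/2\rceil$ rounds, and
that $a_S\ge S/2$.
\end{proof}

The next lemma is a product-space analogue of the standard $L^2$ bound for the Skorokhod
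integral. It replaces matrix concentration, and so avoids any dependence on the dimension.

\begin{lemma}\label{lem:div}
Let $(u_l)$ be finitely many independent variables. Let $X_l=X_l(u_l)$ be mean-zero
matrices with $\|X_l\|\le\chi_l$, and let $v$ be a bounded vector-valued function of all
the variables. Let $v^{(l)}$ be its value after $u_l$ is resampled. Then
\[
\Big\|\sum_lX_lv\Big\|_{L^2}\le\Big(\sum_l\chi_l^2\Big)^{1/2}\Ltwo{v}
+2\sum_l\chi_l\Ltwo{v-v^{(l)}}.
\]
\end{lemma}

\begin{proof}
Let $\E_l$ integrate out $u_l$, and let $\partial_l=I-\E_l$. By Jensen's inequality,
$\Ltwo{\partial_lv}\le\Ltwo{v-v^{(l)}}$. Put $\Sigma=\sum_l\chi_l\Ltwo{\partial_lv}$, so
that $\Ltwo{\sum_lX_l\partial_lv}\le\Sigma$. For $l\ne k$,
\[
\E\langle X_l\E_lv,X_k\E_kv\rangle=\E\langle X_l\E_l\partial_kv,X_k\E_kv\rangle
=\E\langle X_l\E_l\partial_kv,X_k\E_k\partial_lv\rangle.
\]
The first equality holds because $X_l\E_l\E_kv$ does not depend on $u_k$, while
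$\E_k[X_k\E_kv]=0$. The second follows in the same way by integrating out $u_l$. The last
expression is at most $\chi_l\chi_k\Ltwo{\partial_kv}\Ltwo{\partial_lv}$. Therefore
$\Ltwo{\sum_lX_l\E_lv}^2\le\sum_l\chi_l^2\Ltwo{v}^2+\Sigma^2$. Adding the two bounds proves
the claim.
\end{proof}

\section{Proofs for CorgiPile}

\subsection{Proof of Theorem~\ref{thm:corgi}}

Both versions satisfy $\E\sum_kf_{i_k}=MF$. Consider a round started at $0$, with
$\tau\le\mu/(24\Lambda)$. In the notation of Lemma~\ref{lem:run}, let $V_0=\E\|P_M\|^2$ and
$V_1=\max_k\E\|P_k\|^2$. We have $\E P_M=0$, $\varrho\le\tau G$ and
$\E\varrho^2\le\eta^2V_1$. The lemma therefore gives
\[
\Ltwo{y_M}\le\eta\sqrt{V_0}+2\tau L\eta\sqrt{V_1},\qquad
\|\E y_M\|\le\eta^2\|\E Z\|+2\tau^2\Lambda\eta\sqrt{V_1}.
\]
Given the set of tuples in the round, any two of them are equally likely to appear in
either order. Hence $2\E Z=\E[\sum_kH_{i_k}P_M]-\E\sum_kH_{i_k}g_{i_k}$, and
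$\|\E Z\|\le\frac12ML(\sqrt{V_0}+\sigma)$. Since $\tau\Lambda\le\mu$,
Lemma~\ref{lem:rounds} applies with
\[
\calE(\eta)=C\Big(\frac{\eta V_0}{\mu M}+\frac{\eta^2L^2\sigma^2}{\mu^2}
+\frac{\eta^3M\Lambda V_1}{\mu}\Big).
\]

\noindent\textbf{Sampled version.}
Fact~\ref{fact}, applied to the blocks, gives $V_0\le(1-\alpha)h_D\sigma^2M$. Applied
inside the buffer, it gives $V_1\le V_0+M\sigma^2$. Since $\tau^2\Lambda\le1$, the
contribution of $V_0$ to the third term is absorbed by the first. We may thus replace $V_1$
by $M\sigma^2$ in $\calE$, which gives the first bound.

\medskip\noindent\textbf{Sweeping version.}
Here $V_0=0$. Given the block order, $P_k$ has variance at most $m\sigma^2$. Its
conditional mean is a fixed convex combination of two prefix sums of the shuffled vectors
$g(B_l)$, each of which has second moment at most $h_Dm\sigma^2$. So
$V_1\le2h_Dm\sigma^2$, which gives the second bound.\qed

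\subsection{Proof of Proposition~\ref{prop:tight}}

With $e_l$ the standard basis of $\R^N$, the vectors
\begin{equation}\label{eq:simplex}
\mathbf a_l=\sqrt{\tfrac N{N-1}}\,\big(e_l-\tfrac1N\mathbf1\big),\qquad l=1,\dots,N,
\end{equation}
have unit length and sum to zero. For $i\in B_l$, let
$f_i(x)=\frac\mu2\|x\|^2+\sigma\sqrt{h_D/b}\,\langle\mathbf a_l,x\rangle$. A round maps $x$
to $(1-\eta\mu)^Mx-\eta X$, where
\[
X=\sum_k\omega_kg_{i_k},\qquad\omega_k=(1-\eta\mu)^{M-k}\in[\tfrac12,1].
\]
The vectors $X_s$ of different rounds are independent and centered. For $s\ge3S/4$ we have
$S/4\le a_s\le S$, so these rounds together contract by at most a constant factor.
Therefore
\[
\E\|x_S\|^2\ge\frac{cS}{\mu^2T^2}\min_{3S/4\le s<S}\E\|X_s\|^2 .
\]
Conditioning on the sequence of blocks replaces each $\omega_k$ by its mean over the buffer
load. By Jensen's inequality, this does not increase $\E\|X\|^2$.

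In the sampled version, Fact~\ref{fact} then gives
$\E\|X\|^2\ge\frac14(1-\alpha)h_D\sigma^2M$. In the sweeping version there are $N/n\ge2$
loads, and successive mean weights increase by at least $\eta\mu nb/2$. Fact~\ref{fact}
gives $\E\|X\|^2\ge c(\eta\mu m)^2h_Dm\sigma^2$, where $\eta\mu m\ge1/S$. Substituting
proves both claims.\qed

\section{Proofs for Antithetic Block Shuffle}

\subsection{Proof of Lemma~\ref{lem:design}}

Let $\rho=r+1$ and $q=256\rho^{12}$. Let $\mathbf X(t)$ be the vector of orthonormal
Legendre polynomials on $[0,1]$ of degrees $0,\dots,r$. Then $\|\mathbf X\|\le\rho$, and
$\|\mathbf X'\|\le2\rho^3$ by Markov's polynomial inequality. Let $\mathbf Y(\xi)$ be the
vector of real spherical harmonics of degrees $1,\dots,r$, orthonormal for the uniform
probability measure. Then $\|\mathbf Y\|\le\rho$ by the addition theorem.

Define $\Gamma_j(\xi)=\mathbf X(j/q)\otimes\mathbf Y(\xi)$. For a unit vector $a$, the
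function $\langle a,\Gamma_j\rangle$ is bounded by $\rho^2$. On each great circle it is a
trigonometric polynomial of degree at most $r$. By Bernstein's inequality, its spherical
gradient and Hessian are bounded by $\rho^3$ and $\rho^4$.

For $\boldsymbol\xi\in(\Sph)^q$, define a vector $\Gamma$ and a symmetric matrix $\calG$ by
\[
\Gamma(\boldsymbol\xi)=\frac1q\sum_j\Gamma_j(\xi_j),\qquad
a^\top\calG(\boldsymbol\xi)a=\frac1q\sum_j\big\|\nabla\langle a,\Gamma_j\rangle(\xi_j)\big\|^2.
\]
Any zero of $\Gamma$ is a design of order $r$. Indeed, $\phi(2j-1\pm\langle u,\xi\rangle)$
has degree at most $r$ in $j$ and in $\xi$. So when $\Gamma=0$, the sum in
\eqref{eq:design} is unchanged if each $\xi_j$ is averaged over the sphere. By Archimedes'
theorem, its $j$-th term then becomes $\int_{2j-2}^{2j}\phi$.

\medskip\noindent\textbf{An approximate zero.}
Draw the $\xi_j$ independently and uniformly. Then $\E\|\Gamma\|^2\le\rho^4/q$. The matrix
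$\calG$ is an average of $q$ independent matrices of rank at most $2$ and norm at most
$\rho^6$, so $\E\|\calG-\E\calG\|_F^2\le2\rho^{12}/q$. Harmonics of degree $k$ have Laplace
eigenvalue $k(k+1)\ge2$. Comparing a Riemann sum with its integral, we get
\[
\E\calG\succeq\Big(\frac1q\sum_j\mathbf X(j/q)\mathbf X(j/q)^\top\Big)\otimes2I
\succeq2\big(1-4\rho^4/q\big)I\succeq\tfrac32I .
\]
The events $\|\Gamma\|>1/(8\rho^4)$ and $\|\calG-\E\calG\|_F>1/2$ have probability at most
$1/4$ and $1/32$. Hence some $\boldsymbol\xi^0$ satisfies
$\|\Gamma(\boldsymbol\xi^0)\|\le1/(8\rho^4)$ and $\calG(\boldsymbol\xi^0)\succeq I$.

\medskip\noindent\textbf{An exact zero.}
Give $(\Sph)^q$ the Riemannian metric with
$d(\boldsymbol\xi,\boldsymbol\xi')^2=\frac1q\sum_jd_{\Sph}(\xi_j,\xi_j')^2$. In this
metric, the gradient of $\langle a,\Gamma\rangle$ has norm $(a^\top\calG a)^{1/2}$. For a
unit vector $a$, this norm is a $\rho^4$-Lipschitz function of $\boldsymbol\xi$.

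Let $\boldsymbol\xi$ minimize
$\|\Gamma(\boldsymbol\xi)\|+\frac14d(\boldsymbol\xi,\boldsymbol\xi^0)$. Comparison with
$\boldsymbol\xi^0$ gives $d(\boldsymbol\xi,\boldsymbol\xi^0)\le1/(2\rho^4)$. If
$\Gamma(\boldsymbol\xi)\ne0$, take $a=\Gamma(\boldsymbol\xi)/\|\Gamma(\boldsymbol\xi)\|$.
Then $\|\Gamma\|$ has a gradient of norm at least $1/2$ at $\boldsymbol\xi$. Since the
penalty is $\frac14$-Lipschitz, this contradicts minimality.\qed

\subsection{Proof of Theorem~\ref{thm:abs}}

We analyze one round started at $0$, with $\tau=\eta Jm\le\mu/(24\Lambda)$, so that
$\tau L\le1/24$. Until the last step we condition on the pinned blocks and on the orders
$\pi_l$. Expectations are then over the independent vectors $u_l$.

Let unit $l$ have $b_l\in\{1,b\}$ tuples. Let $\bs_l$ and $A_l$ be the sums of its $g_i$
and of its $H_i$. Let $v_l$ be the largest of $\|\bs_l\|$ and the two values of $\bar P$
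from Lemma~\ref{lem:run} for $\pi_l$ and its reversal. Put
\[
V=\sum_lv_l^2,\qquad W=\sum_lb_l^2,\qquad A=\sum_lA_l=m\nabla^2F(0).
\]
We will use $\|A_l\|\le b_lL$, $\sqrt V\le G\sqrt W$, $\sqrt W\le m$ and
$\sum_lb_lv_l\le\sqrt{VW}$.

Give the visits to unit $l$ the times $2j-1\pm\langle u_l,\xi_j\rangle$. Almost surely all
times are distinct non-integers, and the algorithm makes the visits in order of time. A
visit $\nu$ has time $t_\nu$ and unit $l(\nu)$. Define
\[
c_l(t)=\#\{\text{visits to $l$ up to time }t\}-t,\qquad
P(t)=\sum_lc_l(t)\bs_l,\qquad Q(t)=\sum_lc_l(t)A_l .
\]
Each interval $(k-1,k)$ contains one uniformly distributed visit to $l$. Hence
$|c_l|\le1$, $c_l$ vanishes at the integers, and $\E\int\psi\,dc_l=0$ for every fixed
bounded measurable $\psi$. In particular, $\E c_l(t)=0$. Since $\sum_l\bs_l=0$, we also
have $P(t)=\sum_{t_\nu\le t}\bs_{l(\nu)}$.

Let $y(t)$ be the iterate after all visits up to time $t$, and let
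$\varrho_\nu=\|y(t_\nu-)\|+\eta v_{l(\nu)}$. By Lemma~\ref{lem:run}, a visit $\nu$ to unit
$l$ changes $y$ by $-\eta\bs_l+\delta_\nu$. Here $\delta_\nu$ is a $2\eta b_lL$-Lipschitz
function of $y(t_\nu-)$, and
\begin{equation}\label{eq:visit}
\begin{gathered}
\|\delta_\nu\|\le2\eta b_lL\varrho_\nu,\qquad
\delta_\nu=-\eta A_l\,y(t_\nu-)+\eta^2Z_\nu+\epsilon_\nu,\\
\|Z_\nu\|\le b_lLv_l,\qquad
\|\epsilon_\nu\|\le2\eta^2b_l^2L^2\varrho_\nu+2\eta b_lL_H\varrho_\nu^2 .
\end{gathered}
\end{equation}
Thus $y(t)=-\eta P(t)+e(t)$, where $e(t)=\sum_{t_\nu\le t}\delta_\nu$.

Let $U(t)=\exp(-\eta(J-t)A)$. On $[0,J]$ we have $\|U\|\le1$, $U'=\eta UA$ and
$\int_0^J\|U'\|\le\tau L$. The product rule for $Uy$ gives
\[
y(J)=\sum_\nu U(t_\nu)\big(-\eta\bs_{l(\nu)}+\delta_\nu\big)+\eta\int_0^JU(t)Ay(t)\,dt.
\]
Define $\calZ(t)=\int_{(0,t]}dQ(t')\,P(t'-)+\sum_{t_\nu\le t}Z_\nu$. Substituting
\eqref{eq:visit} and $y=-\eta P+e$, we obtain
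\begin{equation}\label{eq:split}
y(J)=\underbrace{-\eta\int U\,dP}_{\calI_1}+\underbrace{\eta^2\int U\,d\calZ}_{\calI_2}
\;\underbrace{-\,\eta\int U(t)\,dQ(t)\,e(t-)}_{\calI_3}
+\underbrace{\sum_\nu U(t_\nu)\epsilon_\nu}_{\calI_4}.
\end{equation}

\medskip\noindent\textbf{Size of the iterates.}
Independent centered vectors with $\|X_l\|\le v_l$ satisfy $\E\|\sum_lX_l\|^4\le3V^2$,
because only terms with paired indices survive in the expansion. Conditioning on
$u_{l(\nu)}$ fixes $t_\nu$, so
$\|P(t_\nu-)\|_{L^4}\le v_{l(\nu)}+3^{1/4}\sqrt V\le3\sqrt V$. Let
$\varrho_*=\max_\nu\|\varrho_\nu\|_{L^4}$. By \eqref{eq:visit},
$\varrho_*\le4\eta\sqrt V+2\tau L\varrho_*$. Therefore
\begin{equation}\label{eq:size}
\varrho_*\le5\eta\sqrt V,\qquad\Ltwo{\delta_\nu}\le10\eta^2b_{l(\nu)}L\sqrt V,\qquad
\Ltwo{e(t)}\le\eta\sqrt V .
\end{equation}

\medskip\noindent\textbf{Bound of $\calI_1$.}
The measure $dc_l$ has total variation $2J$. By \eqref{eq:design}, it annihilates
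polynomials of degree at most $r$. On $[0,J]$, the function $U$ is within
$(\tau L)^{r+1}/(r+1)!$ of its Taylor polynomial of degree $r$ at $J$. So
$\|\int U\,dc_l\|\le J(\tau L)^{r+1}$. The vectors $(\int U\,dc_l)\bs_l$ are independent
and centered, which gives
\begin{equation}\label{eq:I1}
\E\calI_1=0,\qquad\Ltwo{\calI_1}\le\eta J(\tau L)^{r+1}\sqrt V .
\end{equation}

\medskip\noindent\textbf{Bound of $\calI_2$.}
Consider a pass and its reversal, occupying $[2j,2j+2]$. Since $P(2j)=0$, the jumps of
$\calZ$ on this interval add up to $\sum_{k'<k}H_{i_k}g_{i_{k'}}$, taken over its $2m$
updates. The index sequence is a palindrome, so this sum equals
\[
\frac12\sum_{k'\ne k}H_{i_k}g_{i_{k'}}=-\sum_{i=1}^mH_ig_i,
\]
which has norm at most $mL\sigma$. The continuous part of the increment is
$-A\int_{2j}^{2j+2}P\,dt$. It vanishes because each $c_l$ is odd about $2j+1$ almost
everywhere on the interval. Hence $\|\calZ(2j)\|\le ML\sigma/2$ for all $j\le q$.

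For a fixed $t\in(2j,2j+2)$,
\[
\calZ(t)-\calZ(2j)=\sum_{l,k}\lambda_{lk}A_l\bs_k+\sum_{2j<t_\nu\le t}Z_\nu,\qquad
\lambda_{lk}=\int_{(2j,t]}c_k(t'-)\,dc_l(t'),\qquad|\lambda_{lk}|\le4 .
\]
The terms with $l=k$ and the terms $Z_\nu$ have total norm at most
$6L\sum_lb_lv_l\le6L\sqrt{VW}$. For $l\ne k$, the coefficient $\lambda_{lk}$ has mean zero
given $u_l$, and also mean zero given $u_k$. Terms belonging to different unordered pairs
are therefore orthogonal in $L^2$. Their sum has second moment at most
$2\sum_{l\ne k}16b_l^2L^2v_k^2\le32L^2VW$. It follows that
$\Ltwo{\calZ(t)}\le ML\sigma/2+12L\sqrt{VW}$. Since
$\int U\,d\calZ=\calZ(J)-\int U'\calZ\,dt$,
\begin{equation}\label{eq:I2}
\Ltwo{\calI_2}\le\tau\eta L\sigma+12\tau\eta^2L^2\sqrt{VW}.
\end{equation}

\medskip\noindent\textbf{Bound of $\calI_3$.}
We first bound the influence of one unit. Resample $u_l$, and mark the quantities of the
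new run with a tilde. Put $d_l=\eta v_l+\sup_t\|e(t)-\tilde e(t)\|$. Because
$|c_l-\tilde c_l|\le1$, we have $\sup_t\|y(t)-\tilde y(t)\|\le d_l$. Visits to other units
keep their times and internal orders. The Lipschitz property of $\delta_\nu$ therefore
gives
\[
d_l\le\eta v_l+2\tau Ld_l+\sum_{\nu:\,l(\nu)=l}\big(\|\delta_\nu\|+\|\tilde\delta_\nu\|\big).
\]
By \eqref{eq:size} and $\eta JL\le1/(24m)$, this implies
$\frac{11}{12}\Ltwo{d_l}\le\eta v_l+\frac{5b_l}{6m}\eta\sqrt V$. Multiplying by $b_l$ and
summing, we get
\begin{equation}\label{eq:infl}
\sum_lb_l\Ltwo{d_l}\le2\eta\sqrt{VW}.
\end{equation}

Since $Q(0)=Q(J)=0$, the product rule for $UQe$ gives
\[
\calI_3=\eta\int_0^JU'(t)Q(t)e(t)\,dt+\eta\sum_\nu U(t_\nu)Q(t_\nu)\delta_\nu .
\]
For fixed $t$, apply Lemma~\ref{lem:div} with $X_l=c_l(t)A_l$ and $\chi_l=b_lL$. With
\eqref{eq:size} and \eqref{eq:infl}, it gives $\Ltwo{Q(t)e(t)}\le5L\eta\sqrt{VW}$.

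For a visit $\nu$ to unit $k$, condition on $u_k$, which fixes $t_\nu$. Apply
Lemma~\ref{lem:div} to the terms $l\ne k$ of $Q(t_\nu)$, and bound the term $l=k$ in norm
by $L\sqrt W$. Resampling $u_l$ changes $\delta_\nu$ by at most $2\eta b_kLd_l$. Removing
the conditioning by Minkowski's inequality, we get
\[
\Ltwo{Q(t_\nu)\delta_\nu}\le2L\sqrt W\Ltwo{\delta_\nu}+4\eta b_kL^2\sum_lb_l\Ltwo{d_l}
\le28\eta^2b_kL^2\sqrt{VW}.
\]
Since $\eta\sum_\nu b_{l(\nu)}=\tau$, we conclude that
\begin{equation}\label{eq:I3}
\Ltwo{\calI_3}\le33\tau\eta^2L^2\sqrt{VW}.
\end{equation}

\medskip\noindent\textbf{Bound of $\calI_4$.}
By \eqref{eq:visit} and \eqref{eq:size},
\begin{equation}\label{eq:I4}
\Ltwo{\calI_4}\le10J\eta^3L^2W\sqrt V+50\tau\eta^2L_HV\le50\tau\eta^2\Lambda\sqrt{VW}.
\end{equation}

\medskip\noindent\textbf{Combining the bounds.}
Now average over the orders $\pi_l$, and let $\bar V$ be the resulting mean of $V$. By
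\eqref{eq:I2}, \eqref{eq:I3} and \eqref{eq:I4},
\[
\Ltwo{y(J)-\calI_1}\le\tau\eta L\sigma+95\tau\eta^2\Lambda\sqrt{\bar VW}.
\]
Together with \eqref{eq:I1}, this shows that, given the pinned blocks,
Lemma~\ref{lem:rounds} applies with
\begin{equation}\label{eq:E}
\calE(\eta)=C\Big(\frac{\eta^2L^2\sigma^2}{\mu^2}+\frac{\eta^4\Lambda^2\bar VW}{\mu^2}
+\frac{\eta^2J^2L\,(\eta JmL)^{2r+1}\,\bar V}{\mu}\Big).
\end{equation}

It remains to estimate $\bar V$ and $W$. A pinned tuple $i$ has $v_l=\|g_i\|$. For an
unpinned block $B$, Fact~\ref{fact} gives $\E v_l^2\le3\|g(B)\|^2+2\sum_{i\in B}\|g_i\|^2$.
Each block is unpinned with probability $(N-n+1)/N\le2(1-\alpha)$. Hence
\[
\E\bar V\le6\bar hm\sigma^2,\qquad b^2\le W\le2\bar bm .
\]
The polynomial \eqref{eq:E} has degree $2r+3$ and is affine in $\bar V$. Applying
Lemma~\ref{lem:rounds} and averaging over the pinned blocks proves part~2.

For part~1, we have $(\eta JmL)^{2r-1}\le24^{1-2r}\le1/(J^4N^2)$ throughout the admissible
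range of $\eta$. The third term of \eqref{eq:E} is then at most $\eta^4L^3b^2\bar V/\mu$,
which is at most the second term. We may therefore drop it, after doubling $C$, and apply
Lemma~\ref{lem:rounds} with $p=4$. This gives
\[
\E\|x_S\|^2\le\varepsilon_S+C\Big(\frac{L^2\sigma^2}{\mu^4T^2}
+\frac{\Lambda^2\,\bar h\,\bar b\,\sigma^2m^2}{\mu^6T^4}\Big),
\]
which proves \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By rescaling the losses, we may assume $\mu=1$. The step sizes $\eta_k$ of the individual
updates then lie in $[0,\frac1{10}]$. The argument is deterministic and applies to every
run.

For $\zeta>0$ and a unit vector $\mathbf a$, define a function of $x=(z,w)$, with $z\in\R$,
by
\[
\varphi_{\zeta,\mathbf a}(z,w)=2z^2+\tfrac12\|w\|^2+(\zeta+z)\langle\mathbf a,w\rangle .
\]
Its Hessian has eigenvalues $1$ and $(5\pm\sqrt{13})/2$, all in $[\frac12,5]$. Its gradient
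at the origin is $(0,\zeta\mathbf a)$. Averaging over vectors $\mathbf a$ that sum to zero
gives $2z^2+\frac12\|w\|^2$. We study SGD on such functions from the point $(-\zeta,0)$,
and write $x_k=(z_k,w_k)$ for the iterate after $k$ updates.

\medskip\noindent\textbf{A potential function.}
Let $\Psi=\|w\|^2-2\zeta z-z^2$, so that $\Psi_0=\zeta^2$. Write the gradient as
$(\theta,\beta)$, where $\theta=4z+\langle\mathbf a,w\rangle$ and
$\beta=w+(\zeta+z)\mathbf a$. Expanding one update, the first-order terms involving
$\mathbf a$ cancel, and the new value of $\Psi$ is
\[
(1-4\eta)\Psi+\eta\big(4z^2+2\|w\|^2\big)+\eta^2\big(\|\beta\|^2-\theta^2\big).
\]
Since $\theta^2\le5(4z^2+\|w\|^2)$ and $\eta\le\frac1{10}$,
\[
\Psi_k\ge(1-4\eta_k)\Psi_{k-1}+\calD_k,\qquad
\calD_k:=\eta_k\|x_{k-1}\|^2+\eta_k^2\|\beta_k\|^2 .
\]
In particular $\Psi_k\ge0$. Also $\Psi\le\|x\|^2+2\zeta\|x\|$, so for $0\le\delta\le1$,
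\begin{equation}\label{eq:psi}
\Psi_T\ge\delta\zeta^2\quad\Longrightarrow\quad\|x_T\|\ge\delta\zeta/3 .
\end{equation}

We have $1-4\eta\ge e^{-6\eta}$ on $[0,\frac1{10}]$. If $\sum_k\eta_k<1$, then
$\Psi_T\ge e^{-6}\zeta^2$, and \eqref{eq:psi} implies both \eqref{eq:lbT} and
\eqref{eq:lbR} below. Otherwise, let $I$ be the shortest final segment of updates whose
step sizes sum to at least $1$. Their sum is at most $1.1$, and
\begin{equation}\label{eq:suffix}
\Psi_T\ge e^{-6}\sum_{k\in I}\calD_k .
\end{equation}

\medskip\noindent\textbf{Bound in terms of updates.}
The definition of $\beta$ gives $\zeta\le\|\beta\|+\|w\|+|z|$, so
$\calD_k\ge\eta_k^2\zeta^2/3$. By Cauchy--Schwarz, $\sum_{k\in I}\eta_k^2\ge1/T$. Hence,
for any choice of the unit vectors, \eqref{eq:psi} and \eqref{eq:suffix} give
\begin{equation}\label{eq:lbT}
\|x_T\|\ge c\,\zeta/T .
\end{equation}

\medskip\noindent\textbf{Bound in terms of reads.}
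Now let every tuple of $B_l$ use the vector $\mathbf a_l$ from \eqref{eq:simplex}. Put
$n'=\lceil(N-n)/2\rceil\le R$. The buffer passes through at most $R+1$ states. Divide them
into at most $2R/n'$ groups of at most $n'$ consecutive states. A group involves at most
$n+n'-1$ blocks, so it avoids some set $\mathcal U$ of $n'$ blocks. The unit vector
$v=-\mathbf1_{\mathcal U}/\sqrt{n'}$ satisfies
\[
\langle v,\mathbf a_l\rangle=\gamma:=\sqrt{\frac{n'}{N(N-1)}}\le1
\qquad\text{for all }l\notin\mathcal U .
\]

Consider the updates of $I$ made during one group. Let $\tau$ be the sum of their step
sizes, and let $\calD$ be the sum of their $\calD_k$. Let $\psi:[0,\tau]\to\R$ interpolate
$\langle v,w_k\rangle$ linearly against cumulative step size. During update $k$,
\[
|\psi|\le\|w_{k-1}\|+\eta_k\|\beta_k\|,\qquad
|\psi'+\gamma\zeta|=|\langle v,w_{k-1}\rangle+\gamma z_{k-1}|\le\sqrt2\,\|x_{k-1}\| .
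\]
The first inequality gives $\int_0^\tau\psi^2\le2\calD$. The second, with Cauchy--Schwarz,
gives $|\psi(t)-\psi(0)+\gamma\zeta t|\le\sqrt{2\tau\calD}$. Every affine function of slope
$-\gamma\zeta$ has $L^2[0,\tau]$ norm at least $\gamma\zeta\sqrt{\tau^3/12}$. Therefore
\[
\gamma\zeta\sqrt{\tau^3/12}\le(1+\tau)\sqrt{2\calD}\le3\sqrt{\calD},
\qquad\text{that is,}\qquad\calD\ge\gamma^2\zeta^2\tau^3/108 .
\]
The values of $\tau$ over all groups sum to at least $1$. By H\"older's inequality, their
cubes sum to at least $(n'/2R)^2$. Thus
$\sum_{k\in I}\calD_k\ge\zeta^2n'^3/(432N^2R^2)$. Since $n'\ge(1-\alpha)N/4$,
\eqref{eq:psi} and \eqref{eq:suffix} give
\begin{equation}\label{eq:lbR}
\|x_T\|\ge c\,\zeta\,(1-\alpha)^3N/R^2 .
\end{equation}

\medskip\noindent\textbf{The instance.}
Use two independent sets of variables. For $i\in B_l$, let
\[
f_i(x,x')=\varphi_{\zeta_1,\mathbf a_l}(x)+\varphi_{\zeta_2,\mathbf a_i'}(x'),\qquad
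\zeta_1^2=\frac{h_D\sigma^2}{2b},\qquad\zeta_2^2=\frac{\sigma^2}2 .
\]
Within each block, $\mathbf a'_i\in\R^2$ runs through the $b$-th roots of unity. If $b=1$
we omit the second summand; in that case $\zeta_1^2=\sigma^2/2$. We have
$\|g_i\|\le\sigma$ and $\|g(B_l)/b\|=\zeta_1$, so Assumption~\ref{as} holds. The starting
point has norm at most $\sigma$.

Apply \eqref{eq:lbR} to the first summand. Apply \eqref{eq:lbT} to the second, or to the
first if $b=1$. Squaring the two bounds proves the theorem.\qed

\medskip
This instance does not exploit the fact that Assumption~\ref{as} constrains gradients only
at $x^*$. Each summand satisfies $\|x_k\|\le(1-\eta_k/2)\|x_{k-1}\|+\eta_k\zeta$, so its
iterates stay in the ball of radius $2\zeta$. On the product of these balls, the gradient,
variance and block-variance bounds of \cite{xu} hold up to absolute constants.

\subsection{Proof of Corollary~\ref{cor:minimax}}

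The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take a design as in part~1
of Theorem~\ref{thm:abs}, with $J=O(\log^{12}N)$. Let $N'=N-n+1$, so that
$(1-\alpha)N\le N'\le2(1-\alpha)N$. Put
\[
S=\Big\lfloor\frac R{JN'}\Big\rfloor,\qquad\ell=\Big\lfloor\frac T{SJm}\Big\rfloor .
\]
The condition on $R$ gives $S\ge1$ and $\varepsilon_S\le\sigma^2/(\mu T)^2$. Since
$SJm\le bR/(1-\alpha)$, the condition on $T$ gives $\ell\ge1$ and $(1-\alpha)\ell\ge\frac12$.

Treat each tuple as $\ell$ identical tuples of the same block. This needs no additional
reads or buffered blocks. It replaces $(b,m,h_D)$ by $(\ell b,\ell m,\ell h_D)$ and changes
no other parameter. On the enlarged dataset, $S$ rounds of Algorithm~\ref{alg} use at most
$R$ reads and $SJ\ell m\in[T/2,T]$ updates. The new values of $\bar h$ and $\bar b$ are at
most $3(1-\alpha)\ell h_D$ and $3(1-\alpha)\ell b$. By \eqref{eq:main}, the error is
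\[
\lesssim\frac{\sigma^2}{T^2}+\frac{(1-\alpha)^2h_D\sigma^2}{bN^2(SJ)^4}
\lesssim\frac{\sigma^2}{T^2}+\frac{(1-\alpha)^6h_D\sigma^2N^2}{bR^4},
\]
where the last step uses $SJ\ge R/(2N')\ge R/(4(1-\alpha)N)$.

Finally, suppose that $n\le N/2$ and $T\ge bR$. Apply the construction above with a buffer
of one block. Since $1-\alpha\ge\frac12$ and $N-1\le2(N-n)$, only the constants change.\qed

\end{document}
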